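# Which Entropies of Unnormalized Measures Obey All Linear Rank Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information-theoretic kernels are built from entropies $\sum_x\varphi(\mu(x))$ of unnormalized measures. We ask which linear inequalities relate the joint entropies of several variables, for continuous $\varphi$ with $\varphi(0)=0$ and for measures of arbitrary total mass on finite sets. Our main result is that such an entropy obeys every linear rank inequality, in any number of variables, if and only if $\varphi(x)/x$ is concave and nonincreasing. No finite list of rank inequalities implies this condition. For each $n\ge3$, we also characterize the entropies of $n$ variables that behave like sizes of sets, and we find all entropies whose mutual information is a positive definite kernel. We give a necessary condition for obeying all linear inequalities of the Shannon entropy, and a strongly subadditive entropy that fails it. For Tsallis entropies with index $q>0$, all rank inequalities hold exactly when $q\ge2$, and the Jensen-Tsallis $q$-difference is a positive definite kernel between variables exactly when $q\in\{2,3,\dots\}$.

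**Index Terms**—Nonextensive entropy, Tsallis entropy, linear rank inequalities, non-Shannon inequalities, positive definite kernels, convexity.

## I. INTRODUCTION

Martins, Aguiar and Figueiredo [1] obtained a family of kernels by extending the Tsallis entropies to unnormalized measures. Their central quantity, the Jensen-Tsallis $q$-difference, is a mutual information [2]. They showed that some properties of its Shannon counterpart survive the change of entropy and others do not. This raises a question for the whole class of $\varphi$-entropies [3]: which linear laws does a given entropy obey?

The known answers mostly concern the basic laws. Tsallis entropies with $q\ge1$ are monotone and strongly subadditive [4], a fact that has been used in causal inference [5]. For Rényi entropies of positive order other than one, nonnegativity and monotonicity are the only homogeneous laws [6].

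There are many further laws to consider. The Shannon entropy obeys inequalities that do not follow from strong subadditivity [7]. Dimensions of subspaces, which are the entropies of linear sources, obey still more [8]–[10]. These *linear rank inequalities* constrain linear network codes and linear secret sharing. New ones appear with each additional variable [11], and a recent preprint reports that the rank cones are not polyhedral [12]. The quadratic entropy has been related to sets [13] and to finite vector spaces [14]. We know of no earlier description of the entropies that obey all rank inequalities.

Here we give such a description, without needing a list of the inequalities. We consider continuous $\varphi$ with $\varphi(0)=0$, and measures of arbitrary total mass on finite sets. The contributions are the following.

- A $\varphi$-entropy obeys all linear rank inequalities if and only if $\varphi(x)/x$ is concave and nonincreasing (Theorem 3). Necessity fails if the number of variables is bounded, or if only probability measures are allowed (Proposition 7).
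- An entropy obeying all linear inequalities of the Shannon entropy has $\varphi$ strictly concave outside an initial linear segment (Theorem 9). Strong subadditivity does not imply this.
- For each $n\ge3$, we characterize the $\varphi$-entropies of $n$ variables that behave like sizes of sets (Theorem 11). We also characterize those whose mutual information is a positive definite (p.d.) kernel (Proposition 12).
- These results give exact thresholds for the Tsallis entropies (Corollary 13).

## II. ENTROPIES OF UNNORMALIZED MEASURES

Let $\varphi:[0,\infty)\to\mathbb R$ be continuous, with $\varphi(0)=0$. It is convenient to work with
$$F:=-\varphi,\qquad g(x):=F(x)/x\quad(x>0).$$
Let $\mu$ be a finite measure on a finite set $\Omega$, with total mass $|\mu|$. A *variable* is a function on $\Omega$, identified with the partition that it induces. For variables $X_1,\dots,X_n$ and $A\subseteq[n]:=\{1,\dots,n\}$, let $X_A$ be the common refinement of the $X_i$ with $i\in A$.

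**Definition 1:** The *entropy vector* of $X_1,\dots,X_n$ is
$$h(A)=h(X_A):=F(|\mu|)-\sum_{B\in X_A}F(\mu(B)).\tag{1}$$
Conditional entropy and mutual information are defined by the usual formulas, such as $I(X;Y):=h(X)+h(Y)-h(X,Y)$.

The Tsallis entropy $S_q$ corresponds to $F(x)=(x^q-x)/(q-1)$, read as $x\log x$ for $q=1$. In this case $h(A)=|\mu|^qS_q(X_A)$, so normalization is immaterial. For $|\mu|=1$, $I(X;Y)$ is the Jensen-Tsallis $q$-difference of the conditional laws of $X$, weighted by the law of $Y$ [2].

The *interaction* of $j$ variables is
$$G(\mu;X_1,\dots,X_j):=\sum_{A\subseteq[j]}(-1)^{|A|}\sum_{B\in X_A}F(\mu(B)).$$
For $j=2$, it is the mutual information. Write $\Delta_aF(x):=F(x+a)-F(x)$. If $\Omega=\{0,1,\dots,j\}$ has masses $x,a_1,\dots,a_j$, and $X_i$ is the indicator of the point $i$, then
$$G=\Delta_{a_1}\cdots\Delta_{a_j}F(x)\qquad(j\ge2).\tag{2}$$

We often give each point of $\Omega=[N]$ the same mass $t$, and use all partitions $\pi$ of $\Omega$ as variables. Then
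$$h(\pi)=f(N)-\sum_{B\in\pi}f(|B|),\qquad f(j):=F(jt)-jF(t).\tag{3}$$
Note that $f(0)=f(1)=0$. We write $\pi_B$ for the partition consisting of $B$ and singletons.

## III. FOUR CLASSES OF ENTROPIES

Consider the following closed convex cones of functions on the subsets of $[n]$:

- $\Gamma_n^{\rm set}$ is generated by $A\mapsto|\bigcup_{i\in A}E_i|$, for finite sets $E_i$;
- $\Gamma_n^{\rm rank}$ is generated by $A\mapsto\dim\sum_{i\in A}V_i$, for subspaces $V_i$ of a finite-dimensional space over any field;
- $\Gamma_n^{\rm ent}$ is generated by the Shannon entropy vectors;
- $\Gamma_n^{\rm poly}$ consists of the monotone submodular functions that vanish at $\varnothing$.

Each cone is contained in the next [9].

**Definition 2:** The entropy is *set-like*, *rank-like*, *Shannon-like* or *polymatroidal* if its entropy vectors lie in the corresponding cone, for every $n$, every $(\Omega,\mu)$ and all variables.

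By convex separation, this means that the entropy obeys every homogeneous linear inequality valid on the cone. By (2), $F$ is convex in all four cases.

## IV. RANK-LIKE ENTROPIES

### A. The Characterization

**Theorem 3:** The following are equivalent.

1. The entropy is rank-like.
2. For every field $\mathbb K$, the entropy obeys all linear inequalities valid for dimensions of subspaces over $\mathbb K$.
3. The function $\varphi(x)/x$ is concave and nonincreasing on $(0,\infty)$; that is, $g$ is convex and nondecreasing.

For smooth, strictly concave $\varphi$, the third condition says that the *local entropic index*
$$q_\varphi(x):=\frac{x^2\varphi''(x)}{x\varphi'(x)-\varphi(x)}$$
is at least $2$ everywhere. For $S_q$, this index is the constant $q$.

It is clear that 2 implies 1.

*Proof that 3 implies 2:* For a point $\omega$ of positive mass, let $E_i^\omega:=\{X_i\ne X_i(\omega)\}$. Then
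$$h(A)=\sum_\omega\mu(\omega)\,\gamma\Big(\mu\Big(\bigcup_{i\in A}E_i^\omega\Big)\Big),\qquad \gamma(y):=g(|\mu|)-g(|\mu|-y).$$
The function $\gamma$ is concave and nondecreasing, and $\gamma(0)=0$. On the finitely many arguments that occur, it is therefore a nonnegative combination of functions $\min(y,c)$.

By rational approximation and scaling, it remains to represent $A\mapsto\min(|\bigcup_{i\in A}E_i|,c)$, for finite sets $E_i$ and an integer $c$. Assign to the points vectors $(1,z,\dots,z^{c-1})$ with distinct $z$, and let $V_i$ be spanned by the vectors of $E_i$. If $\mathbb K$ has too few elements, work in a finite extension and regard the resulting spaces as spaces over $\mathbb K$. This multiplies all dimensions by a constant. ∎

Subsections B–D prove that 1 implies 3. Fix $t>0$ and an integer $m\ge3$. We will show that
$$f(m)\ge m\big[f(m)-f(m-1)\big]-\binom m2\big[f(m)-2f(m-1)+f(m-2)\big].\tag{4}$$
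For the indicators $Y_1,\dots,Y_m$ of $m$ points of mass $t$, this is the Bonferroni inequality
$$h(Y_1,\dots,Y_m)\ge\sum_uh(Y_u)-\sum_{u<v}I(Y_u;Y_v).$$
That inequality is false for subspaces in general, as three lines in a plane show. It becomes available here because arbitrarily many points can be added to $\Omega$. The idea that symmetric families of spaces simplify when many points are added is familiar from the theory of FI-modules [15], although we use no result from that theory.

### B. A Symmetric Family of Subspaces

To allow nonnegative combinations of ranks over different fields, we use *space* to mean a finite tuple of finite-dimensional vector spaces, each with its own field and a positive weight. Subspaces and linear maps are taken componentwise, and dimension is the weighted sum of the dimensions. Passing to annihilators, $\Gamma_n^{\rm rank}$ is the closure of the set of functions $A\mapsto\operatorname{codim}\bigcap_{i\in A}E_i$, where the $E_i$ are subspaces of a space.

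Assume that the entropy is rank-like. For each $N$, choose subspaces $E_\pi$, indexed by the partitions of $[N]$, that represent the entropy vector (3) with error at most $1/N$ in every coordinate. Modify them in three steps.

1. Replace $E_\pi$ by the intersection of the $E_\rho$ over all $\rho$ coarser than or equal to $\pi$. A finer partition now has a smaller subspace.
2. Take the quotient by the subspace of the discrete partition.
3. Take the direct sum of the $N!$ relabeled copies of the family, and divide the weights by $N!$.

After these steps, $\dim(E_\pi\cap E_\rho)$ is within $2/N$ of $\sum f(|B|)$, where $B$ ranges over the common refinement of $\pi$ and $\rho$.

Put $W_B:=E_{\pi_B}$, suppressing the index $N$. Thus $W_B\subseteq W_C$ when $B\subseteq C$. There are countably many expressions formed by sums and intersections from the $W_B$, with $B\subset\mathbb N$ finite, and each has bounded dimension. Pass to a subsequence of $N$ along which all these dimensions converge, and denote the limits by $d(\cdot)$. By the third step, they are invariant under relabeling of the points.

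We write unions by juxtaposition and abbreviate $f(|B|)$ to $f(B)$. Then
$$d(W_B\cap W_C)=f(B\cap C).\tag{5}$$
For pairwise disjoint $S,T,Z,Z'$, use the partitions whose nontrivial blocks are $SZ,TZ'$ and $SZ',TZ$. This gives
$$d\big((W_{SZ}+W_{TZ'})\cap(W_{SZ'}+W_{TZ})\big)\le f(S)+f(T)+f(Z)+f(Z').\tag{6}$$

Given a finite set $B$ and subsets $S,T\subseteq B$, define for finite $Z$ disjoint from $B$
$$K(Z):=W_B\cap\big(W_{BZ\setminus S}+W_{BZ\setminus T}\big).$$

**Proposition 4:**

(a) For every $\varepsilon>0$, all sufficiently large $Z'$ satisfy $d(K(Z))-d(K(Z)\cap K(Z'))\le\varepsilon$ for every $Z$.

(b) If $B$ is the disjoint union of $S$ and $T$, then $K(Z)\supseteq W_S+W_T$ and $d(K(Z))=d(W_S+W_T)$.

*Proof:* By symmetry, $d(K(Z))=\kappa(|Z|)$ for some sequence $\kappa$. It is nondecreasing and bounded by $f(B)$, so it has a limit $\kappa_\infty$. Since $K(Z)+K(Z')\subseteq K(Z\cup Z')$, the difference in (a) is at most $\kappa_\infty-\kappa(|Z'|)$. This proves (a).

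For (b), take $Z'$ disjoint from $Z$, and put $P:=W_{SZ}+W_{TZ}$ and $P':=W_{SZ'}+W_{TZ'}$. By (5),
$$d(P)=f(SZ)+f(TZ)-f(Z),$$
and similarly for $P'$. Grouping the four summands of $P+P'$ as in (6) gives
$$d(P+P')\ge d(P)+d(P')-f(S)-f(T).$$
Hence $d(K(Z)\cap K(Z'))\le d(P\cap P')\le f(S)+f(T)$. Letting $|Z'|\to\infty$ and using (a), we obtain
$$d(K(Z))\le f(S)+f(T)=d(W_S+W_T).$$
The stated inclusion is immediate, and it gives equality. ∎

### C. Relocation and Elimination

Let $A:=[m]$. The space of *compatible families* is
$$\mathcal Z_N:=\{(a_u)_{u\in A}\in W_A^m:\ a_u-a_v\in W_{A\setminus u}+W_{A\setminus v}\text{ for all }u\ne v\}.$$
We will prove an approximate Chinese remainder theorem: outside a negligible dimension, a compatible family agrees with a single element of $W_A$ modulo each $W_{A\setminus u}$.

The following notation keeps track of errors. For finite $B$, let $M_B$ be the additive group of sequences $b=(b_N)$ of linear maps $b_N:\mathcal Z_N\to W_B$, defined for large $N$. Put
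$$M:=\bigcup_BM_B,\qquad U_S:=\bigcup_{B\cap S=\varnothing}M_B,\qquad\|b\|:=\limsup_N\operatorname{rank}b_N.$$
The $U_S$ are subgroups of $M$. The function $\|\cdot\|$ is subadditive, and all distances below refer to it.

For $b\in M$ and finite sets $C,D$,
$$\operatorname{dist}(b,M_C+M_D)=\limsup_N\operatorname{codim}b_N^{-1}(W_C+W_D).\tag{7}$$
Indeed, if $c\in M_C+M_D$, the preimage contains the kernel of $b_N-c_N$. Conversely, restrict $b_N$ to the preimage and extend it by zero on a complement. The resulting map splits linearly into a map to $W_C$ and a map to $W_D$.

**Proposition 5:** Let $b\in M_B$ and $S,T\subseteq B$.

(a) *(Relocation)* If $R$ is finite and disjoint from $B$, then
$$\operatorname{dist}(b,U_{SR}+U_{TR})=\operatorname{dist}(b,U_S+U_T).$$

(b) *(Splitting)* If $B$ is the disjoint union of $S$ and $T$, then
$$\operatorname{dist}(b,M_S+M_T)=\operatorname{dist}(b,U_S+U_T).$$

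(c) For $u\in B$, we have $\operatorname{dist}(b,M_{B\setminus u})=\operatorname{dist}(b,U_u)$.

*Proof:* The group $U_S+U_T$ is the union over $Z$ of the groups $M_{BZ\setminus S}+M_{BZ\setminus T}$. By (7),
$$\operatorname{dist}(b,U_S+U_T)=\inf_Z\limsup_N\operatorname{codim}b_N^{-1}(K(Z)).$$
By Proposition 4(a), the infimum is unchanged if $Z$ is required to avoid $R$. This proves (a). In case (b), Proposition 4(b) allows us to replace $K(Z)$ by $W_S+W_T$. Part (c) follows in the same way, since $W_{B\setminus u}$ has limiting codimension zero in $W_B\cap W_{BZ\setminus u}$, by (5). ∎

**Proposition 6 (Elimination):** For $b\in M$ and disjoint finite sets $S\ne\varnothing$ and $T$,
$$\operatorname{dist}(b,U_S+U_T)\le2^{|S|}\max_{u\in S}\operatorname{dist}(b,U_u+U_T).$$

*Proof:* Write $\delta(S):=\operatorname{dist}(b,U_S+U_T)$, so that $\delta(\varnothing)=0$. It suffices to show that
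$$\delta(S)\le2\delta(R)+\delta(u),\qquad R:=S\setminus u.$$
Let $\eta>\delta(R)$. Choose $b'\in U_R$ and $b''\in U_T$ with $\|b-b'-b''\|<\eta$. Then $b'\in M_B$ for some $B$ disjoint from $R$, and we may enlarge $B$ to contain $u$ and $T$.

We have $\operatorname{dist}(b',U_u+U_T)\le\eta+\delta(u)$. By Proposition 5(a), the same bound holds for the distance from $b'$ to $U_S+U_T$. Therefore $\delta(S)\le2\eta+\delta(u)$. ∎

### D. Proof That 1 Implies 3

Regard the coordinates $a_u$ of $\mathcal Z_N$ as elements of $M_A$. Compatibility gives $a_u-a_v\in U_u+U_v$. Fix $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on $m$.

*Step 1: gluing with additional points.* We construct $a\in M$ such that
$$\operatorname{dist}(a-a_u,U_u)=O(\varepsilon)\qquad(u\in A).\tag{8}$$
Start with $a=a_1$, and suppose that (8) holds for all $u<v$. Then $a-a_v$ is within $O(\varepsilon)$ of $U_u+U_v$ for each $u<v$. By Proposition 6, it is within $O(\varepsilon)$ of some $b'+b''$, where $b'\in U_{[v-1]}$ and $b''\in U_v$. Replacing $a$ by $a-b'$ gives (8) for all $u\le v$.

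*Step 2: removing the additional points.* We have $a\in M_{AT}$ for some finite $T$ disjoint from $A$. Since $a_u\in U_T$, (8) puts $a$ within $O(\varepsilon)$ of $U_u+U_T$ for every $u\in A$. By Proposition 6, whose constant does not depend on $T$, it is within $O(\varepsilon)$ of $U_A+U_T$.

By Proposition 5(b), $a$ is then within $O(\varepsilon)$ of some $a'+a''$, where $a'\in M_A$ and $a''\in M_T$. As $a''\in U_u$ for every $u\in A$, (8) also holds for $a'$. Proposition 5(c) now gives
$$\operatorname{dist}(a'-a_u,M_{A\setminus u})=O(\varepsilon)\qquad(u\in A).$$

*Step 3: counting dimensions.* For large $N$, there is thus a subspace of $\mathcal Z_N$ of codimension $O(\varepsilon)$ in which every family has the form $(w+w_u)_{u\in A}$, with $w\in W_A$ and $w_u\in W_{A\setminus u}$. Letting $\varepsilon\to0$,
$$\limsup_N\dim\mathcal Z_N\le f(m)+mf(m-1).$$
On the other hand, $\mathcal Z_N$ is the kernel of a linear map
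$$W_A^m\longrightarrow\bigoplus_{u<v}W_A/(W_{A\setminus u}+W_{A\setminus v}).$$
By (5),
$$\liminf_N\dim\mathcal Z_N\ge mf(m)-\binom m2\big[f(m)-2f(m-1)+f(m-2)\big].$$
Together, these bounds prove (4).

Move all terms of (4) to the left and divide by $m(m-1)(m-2)/2$. Since $f(j)/j=t[g(jt)-g(t)]$, we obtain
$$g(mt)-2g((m-1)t)+g((m-2)t)\ge0.$$
So the sequence $(g(jt))_{j\ge1}$ is convex. It is nondecreasing because $f(2)\ge0$. Any finite set of positive rationals lies in one such progression, so continuity makes $g$ convex and nondecreasing. This completes the proof of Theorem 3. ∎

### E. The Role of the Hypotheses

**Proposition 7:**

(a) Let $F(x)=Cx^2-x^3+x^4$ with $C\ge3\cdot2^n$. All entropy vectors of $n$ variables lie in $\Gamma_n^{\rm rank}$, but the entropy is not rank-like.

(b) Let $F(x)=3x^2-x^3$. All entropy vectors of probability measures lie in $\Gamma_n^{\rm rank}$, for every $n$, although $g$ is strictly concave.

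*Proof:* For a tuple $\boldsymbol\omega$ of points, let $T(\boldsymbol\omega)$ be the set of $i$ for which $X_i$ is not constant on the tuple. Put $e_T(A):=\mathbf 1\{A\cap T\ne\varnothing\}$, which belongs to $\Gamma_n^{\rm set}$. The entropy vector for $F=x^j$ is
$$h_j=\int e_{T(\boldsymbol\omega)}\,d\mu^{\otimes j}.$$

For a triple, let $r(A)+1$ be the number of values that $X_A$ takes on it. Then $r$ is a rank function: take for $V_i$ the functions of $X_i$ on the triple, modulo constants. Moreover,
$$r=e_{T(\omega_1,\omega_2)}+e_{T(\omega_1,\omega_3)}+e_{T(\omega_2,\omega_3)}-e_{T(\omega_1,\omega_2,\omega_3)}.\tag{9}$$
Integrating (9) with $|\mu|=1$ proves (b).

For (a), a triple with $T(\boldsymbol\omega)=T$ lies in one block of $X_{[n]\setminus T}$. Call the triple *heavy* if this block has mass at least one, and *light* otherwise. Appending a fourth point from the block leaves $T$ unchanged. Hence
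$$h_4-\int_{\rm heavy}e_T\,d\mu^{\otimes3}\in\Gamma_n^{\rm set}.$$
For a fixed pair, the points completing it to a light triple lie in at most $2^n$ blocks, each of mass less than one. Integrating (9) over the light triples therefore gives
$$Ch_2-\int_{\rm light}e_T\,d\mu^{\otimes3}\in\Gamma_n^{\rm rank}.$$
The sum of these two vectors is $Ch_2-h_3+h_4$. Finally, $g''(x)=6x-2<0$ for $x<1/3$, so the entropy is not rank-like, by Theorem 3. ∎

In particular, no finite list of rank inequalities can replace the full family in Theorem 3.

## V. SHANNON-LIKE ENTROPIES

The proof above adds subspaces, which corresponds to extracting common information. For Shannon entropies, this is possible only in special cases.

We use the Ahlswede–Körner lemma in the following form [16], [17]. Let $h\in\Gamma_n^{\rm ent}$, and let $U,V,R$ be collections of its variables. Then $h$ has an extension in $\Gamma_{n+1}^{\rm ent}$ by a variable $W$ such that
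$$h(W|U,V)=0,\qquad h(Y|W)=h(Y|R)\quad\text{for }Y=U,\ V,\ (U,V).\tag{10}$$

Write $X\preceq Y$ if $h(X|Y)=0$. Call $T$ a *meet* of $X$ and $Y$ if $T\preceq X,Y$ and $h(T)=I(X;Y)$. Then $I(X;Y|T)=0$. Also, every $T'\preceq X,Y$ satisfies $T'\preceq T$, because $h(T,T')\le I(X;Y)$.

The next statement is an entropic form of the Ingleton–Main lemma [18]; see also [16], [17]. We include its short proof.

**Proposition 8:** Suppose that finitely many variables of some $h\in\Gamma_n^{\rm ent}$ have pairwise meets. Then their iterated meet, taken in any prescribed order, exists in an extension of $h$ that lies in some $\Gamma_{n'}^{\rm ent}$.

*Proof:* Let $R,U,V$ be meets of $(X,Y)$, $(X,Z)$ and $(Y,Z)$, respectively. Then
$$I(R;Z|U)=I(R;Z|V)=0.$$
Since $U,V\preceq Z$, it follows that
$$I(R;U)=I(R;V)=I(R;U,V)=I(R;Z).$$
The variable $W$ in (10) has entropy equal to this common value, and $W\preceq U,V$. Hence $W\preceq X,Y,Z$, and so $W\preceq R$. Thus $W$ is a meet of $R$ and $Z$.

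After finitely many extensions, we may therefore replace $X,Y$ by $R$ and still have pairwise meets. Induction finishes the proof. ∎

**Theorem 9:** If the entropy is Shannon-like and $\varphi$ is affine on $[a,b]$, where $0<a<b$, then $\varphi$ is linear on $[0,b]$.

*Proof:* Write $F(x)=\alpha+\beta x$ on $[a,b]$. Since $F$ is convex and $F(0)=0$, it suffices to prove $\alpha\ge0$.

Choose $t>0$ and an integer $k\ge1$ with $[kt,(k+2)t]\subseteq[a,b]$, and use (3) with $N=4k$. Let $\ell$ be the affine function agreeing with $f$ at $k,k+1,k+2$. Then $\ell(0)=\alpha$.

Put $w(X):=f(N)-h(X)$, also for variables in extensions of $h$. Submodularity gives
$$w(X)+w(Y)\le w(T)+w(X,Y)\qquad\text{if }T\preceq X,Y,\tag{11}$$
with equality exactly when $T$ is a meet. In particular, if $|K|=k$ and $u,v\notin K$, then $\pi_{Kuv}$ is a meet of $\pi_{Ku}$ and $\pi_{Kv}$. If $C$ and $D$ are disjoint, the partition consisting of $C$, $D$ and singletons is a meet of $\pi_C$ and $\pi_D$.

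For $|B|>k$, choose a $k$-subset $K\subset B$. By Proposition 8, we may adjoin the iterated meet $Y_B$ of the $\pi_{Kv}$, $v\in B\setminus K$. It satisfies $\pi_B\preceq Y_B\preceq\pi_K$, and the intermediate meets satisfy the analogous relations. So each intermediate meet, taken jointly with the next $\pi_{Kv}$, is equivalent to $\pi_K$. By the equality case of (11), each step increases $w$ by $f(k+1)-f(k)$. Hence
$$w(Y_B)=\ell(|B|).$$

We claim that $Y_\Omega\preceq\pi_C$ for every $(k+1)$-set $C$. Call a $k$-set $K$ *good* if $Y_\Omega\preceq\pi_{Kv}$ for all $v\notin K$. One good set exists by construction. If $K$ is good, then $Y_\Omega\preceq\pi_{Kzv}$ for all $z,v\notin K$. Exchanging an element of $K$ for $z$ therefore gives another good set. Thus all $k$-sets are good, as claimed.

Arrange $\Omega$ as a $2\times2$ array of cells of size $k$. Let $\rho=\{R_1,R_2\}$ be the partition into rows, and $\sigma$ the partition into columns. The variables defining $Y_{R_1}$ and $Y_{R_2}$ all have pairwise meets, so we may adjoin their iterated meet $Y_\rho$. It satisfies
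$$\rho\preceq Y_\rho,\qquad Y_\Omega\preceq Y_\rho\preceq Y_{R_1},Y_{R_2}.$$
The pair $(Y_{R_1},Y_{R_2})$ determines the discrete partition. By (11), $w(Y_\rho)\ge2\ell(2k)$.

Construct $Y_\sigma$ in the same way. The pair $(Y_\rho,Y_\sigma)$ determines the partition into cells, so (11) gives
$$4\ell(2k)\le w(Y_\rho)+w(Y_\sigma)\le\ell(4k)+4\ell(k).$$
Since $\ell$ is affine, this says that $\ell(0)\ge0$. ∎

**Corollary 10:** The entropy with
$$F(x)=\sum_{j\ge1}\frac{\max(x-j,0)}j$$
is polymatroidal but not Shannon-like.

*Proof:* The function $F$ is affine on $[1,2]$ and is not linear on $[0,2]$. By Theorem 9, the entropy is not Shannon-like.

For a nonnegative vector $a$, put $D(a):=F(|a|)-\sum_jF(a_j)$, where $|a|:=\sum_ja_j$. Since $g(x)=\int_0^x\lfloor y\rfloor y^{-2}\,dy$,
$$\frac{D(\lambda a)}\lambda=\int_0^\lambda\Big(\lfloor y|a|\rfloor-\sum_j\lfloor ya_j\rfloor\Big)\frac{dy}{y^2}.$$
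This is nonnegative and nondecreasing in $\lambda$.

Let $a^{(i)}$ be the nonzero rows of the joint mass table of $X$ and $Y$, and put $p_i:=|a^{(i)}|/|\mu|$. As $D$ is concave on vectors of fixed total mass,
$$\sum_iD(a^{(i)})\le\sum_ip_iD(a^{(i)}/p_i)\le D\Big(\sum_ia^{(i)}\Big).$$
This is the inequality $I(X;Y)\ge0$. Applying it on each block of $Z$ gives $I(X;Y|Z)\ge0$, which yields both submodularity and monotonicity. ∎

In this example, the proof of Theorem 9 works with $t=1/2$ and $k=2$. The strongly subadditive entropy with $\varphi(p)=-F(4p)$ therefore violates an inequality valid for the Shannon entropy already on the uniform probability distribution on eight points.

## VI. SET-LIKE ENTROPIES AND KERNELS

### A. A Fixed Number of Variables

The vectors $e_T$, for $\varnothing\ne T\subseteq[n]$, form a basis and generate $\Gamma_n^{\rm set}$. The coefficients of $h$ in this basis are the atoms of its information diagram [19]. By Möbius inversion, the coefficient of $e_T$ is
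$$\sum_{C\in X_{[n]\setminus T}}G\big(\mu|_C;(X_i)_{i\in T}\big).\tag{12}$$

**Theorem 11:** Let $n\ge3$. All entropy vectors of $n$ variables lie in $\Gamma_n^{\rm set}$ if and only if
$$\Delta_{a_1}\cdots\Delta_{a_j}F(x)\ge0\qquad(2\le j\le n;\ \ x,a_1,\dots,a_j\ge0).\tag{13}$$

*Proof:* Necessity follows from (2) and (12), with the remaining variables constant.

For sufficiency, we may approximate $F$ by its Bernstein polynomials on $[0,|\mu|]$. So assume that $F$ is smooth on this interval, with nonnegative derivatives of orders $2,\dots,n$. By (12), we must prove $G\ge0$ for $j\le n$ variables.

If $Y$ is the indicator of one value of $X_j$, then
$$G(\mu;X_1,\dots,X_j)=G(\mu;X_1,\dots,X_{j-1},Y)+G(\mu|_{Y=0};X_1,\dots,X_j).$$
By induction on the numbers of values, it suffices to treat binary variables. Thus $\mu$ is a measure on $\{0,1\}^j$.

The case $j=1$ follows from convexity. For $j=2$, let the masses be $a,b,c,d$, with $a$ opposite $d$. Then
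$$G=\Delta_a\Delta_dF(b+c)+\Delta_b\Delta_cF(a)+\Delta_b\Delta_c\Delta_dF(0)\ge0.$$

Now let $j\ge3$ and $\psi:=F'$. Fix a vertex $v$, with antipode $\bar v$ and set of neighbors $\mathcal N$. A vertex *covers* the coordinates in which it differs from $v$. For a set $S$ of vertices other than $v$, put $\Delta_S:=\prod_{z\in S}\Delta_{\mu(z)}$. The identity
$$\psi(x+\mu(R))=\sum_{S\subseteq R}\Delta_S\psi(x)\tag{14}$$
and inclusion–exclusion give
$$\frac{\partial G}{\partial\mu(v)}=\sum_{S\text{ covers }[j]}\Delta_S\psi(\mu(v)).$$

Order the vertices with $\bar v$ first and $\mathcal N$ last. Scan a covering set in this order, keeping only the members that cover a new coordinate. Call the result its *core*. The sets with a given core $S_0$ are obtained by adding any subset of $R(S_0)$, the set of vertices whose coordinates are already covered by earlier members of $S_0$. By (14), these sets together contribute
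$$\Delta_{S_0}\psi\big(\mu(v)+\mu(R(S_0))\big).$$
Every core other than $\mathcal N$ has between $1$ and $j-1$ members, so its contribution is nonnegative. Keeping only the cores $\{\bar v\}$ and $\mathcal N$,
$$\frac{\partial G}{\partial\mu(v)}\ge\Delta_{\mu(\bar v)}\psi\big(|\mu|-\mu(\bar v)\big)+\Delta_{\mathcal N}\psi(\mu(v)).\tag{15}$$

The right side of (15) is nonnegative if some neighbor of $v$ has zero mass. It is also nonnegative if $\bar v$ has maximal mass. To see this, let $\mathcal N'$ consist of $j-1$ neighbors, and take $z\in\mathcal N'$. Then
$$\begin{aligned}
-\Delta_{\mathcal N}\psi(\mu(v))&\le\Delta_{\mathcal N'}\psi(\mu(v))\\
&\le\Delta_{\mu(z)}\psi\big(\mu(v)+\mu(\mathcal N'\setminus z)\big)\\
&\le\Delta_{\mu(\bar v)}\psi\big(|\mu|-\mu(\bar v)\big).
\end{aligned}$$
The first two inequalities use (14) and the nonnegativity of the differences of $\psi$ of orders $1,\dots,j-1$. The third holds because $\psi$ is convex and nondecreasing.

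Choose $v$ opposite a vertex of maximal mass, and decrease $\mu(v)$ to zero. Then decrease the other masses to zero one at a time, always at a neighbor of a vertex of zero mass. Throughout, $G$ does not increase, and its final value is zero. Its initial value was therefore nonnegative. ∎

### B. Mutual Information Kernels

Shannon mutual information is not a p.d. kernel between random variables [20]. Robertson [21] studies the corresponding question for $f$-divergences. For $\varphi$-entropies, the answer is as follows.

**Proposition 12:** The following are equivalent.

1. For every $(\Omega,\mu)$, the kernel $I(X;Y)$ on the variables of $\Omega$ is p.d.
2. On $[0,\infty)$, $F(x)=\sum_{j\ge1}c_jx^j$, with $c_j\ge0$ for $j\ge2$.
3. The entropy is set-like.

*Proof:* Theorem 11 shows that 2 implies 3. If $h=\sum_T\alpha_Te_T$ with all $\alpha_T\ge0$, then
$$I(X_i;X_k)=\sum_T\alpha_T\mathbf 1\{i\in T\}\mathbf 1\{k\in T\}.$$
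This is a positive semidefinite matrix, so 3 implies 1.

Assume 1, and use the measure in (2), with $j\ge2$. For $S\subseteq[j]$, put $Y_S:=\pi_{\{0\}\cup S}$. The common refinement of $Y_S$ and $Y_{S'}$ is $Y_{S\cap S'}$. Summing one coordinate at a time,
$$0\le\sum_{S,S'}(-1)^{|S|+|S'|}I(Y_S;Y_{S'})=\Delta_{a_1}\cdots\Delta_{a_j}F(x).$$
A continuous function with nonnegative differences of order $j$ is of class $C^{j-2}$ on the open interval [22]. Thus $F''$ and all its derivatives exist and are nonnegative on $(0,\infty)$. By Bernstein's theorem [23, Ch. IV], $F''$ is an everywhere convergent power series with nonnegative coefficients. Integrating twice gives 2. ∎

### C. The Tsallis Family

**Corollary 13:** Let $q>0$.

(a) The entropy $S_q$ obeys all linear rank inequalities if and only if $q\ge2$. For $q<2$, Ingleton's inequality fails on a space of four points.

(b) For $n\ge3$, the closed convex cone generated by the Tsallis entropy vectors equals $\Gamma_n^{\rm set}$ if and only if
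$$q\in\{2,3,\dots\}\cup[n-1,\infty).$$
For these $q$, the inequality $\sum_Ac_AS_q(X_A)\ge0$ holds for all distributions exactly when $\sum_{A\cap T\ne\varnothing}c_A\ge0$ for every $T\subseteq[n]$.

(c) The Jensen-Tsallis $q$-difference is a p.d. kernel between the variables of every finite probability space if and only if $q\in\{2,3,\dots\}$.

*Proof:* We have $g'(x)=x^{q-2}$, so Theorem 3 gives the first assertion of (a). Ingleton's inequality [8] is
$$I(U;V)\le I(U;V|X)+I(U;V|Y)+I(X;Y).$$
Give the points $1,2,3,4$ the masses $1,1,L,L$, and take the partitions
$$X=13|24,\quad Y=14|23,\quad U=123|4,\quad V=124|3.$$
Both conditional terms vanish, and the inequality becomes $\Delta_1^2F(0)\le2\Delta_1^2F(L)$. Since $F''(x)=qx^{q-2}$, it fails for large $L$ when $q<2$.

For $j\ge3$,
$$F^{(j)}(x)=q(q-2)(q-3)\cdots(q-j+1)\,x^{q-j}.$$
Thus (13) holds exactly in the range stated in (b). Each $e_T$ is a positive multiple of a Tsallis entropy vector: let the variables in $T$ equal one fair bit, and let the others be constant. This proves (b). Part (c) follows from Proposition 12. ∎

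Sets of exponents of the shape in (b) go back to FitzGerald and Horn [24]. The closest result is that of Baslingker and Dan [25]: powers of order at least $n-1$ preserve complete monotonicity on the subsets of $[n]$. Applied at each outcome, it gives (b) for $q\ge n$. The argument using (15) reaches the exact threshold $q=n-1$.

## VII. CONCLUSION

The $\varphi$-entropies of unnormalized measures contain four nested classes:
$$\text{set-like}\subsetneq\text{rank-like}\subsetneq\text{Shannon-like}\subsetneq\text{polymatroidal}.$$
The inclusions are strict, as shown by $S_{5/2}$, by the Shannon entropy and by Corollary 10. We have determined the first two classes exactly. In particular, the whole family of linear rank inequalities reduces to concavity and monotonicity of the single function $\varphi(x)/x$. Within the Tsallis family, the rank-like range $q\ge2$ meets the range $q\le2$ of the kernels in [1] only at the linear kernel.

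Two classifications are not settled here. For Shannon-like entropies, Theorem 9 gives only a necessary condition. For probability measures alone, the condition of Theorem 3 is sufficient, but Proposition 7(b) shows that it is not necessary.
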